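# Global Convergence of Lifted Asynchronous Block Iterations for Almost Linear Equations under Two-Point Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The usual convergence test for asynchronous block iterations on $Ax=F(x)+c$, with $F$ block-diagonal, is $\rho(H)<1$, where $H$ is built from a splitting of $A$ and Lipschitz constants of $F$ on an invariant domain containing the initial point. We add one real variable to each block and show that the test is then needed only at the solution. The modified iteration converges from every initial point under totally asynchronous execution. The hypothesis is that, in Euclidean block norms, each difference quotient of $F$ is bounded by a mean of pointwise constants at its two endpoints. The geometric mean serves for arbitrary splittings, and the arithmetic mean for block-diagonal splittings with local nonlinear solves. Each condition is necessary if the conclusion is to hold for every $A$. For the AC load-flow equation with constant-power loads the method is explicit. With bus-by-bus delays and a block Jacobi splitting, it finds from any start the solution that is locally stable under all bounded-delay schedules, whenever there is one, except possibly when $\rho(H)=1$.

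## 1. INTRODUCTION

Convergence proofs for asynchronous iterations generally begin with a product set that the iteration maps into itself, and on which it contracts a vectorial norm, a weighted maximum norm, or a family of nested boxes (Baudet, 1978; El Tarazi, 1982; Bertsekas, 1983; see also Frommer and Szyld, 2000, and Feyzmahdavian and Johansson, 2021). For a nonlinear equation, finding this set is often the main difficulty. Near the limit of stability it may be a very small neighborhood of the unknown solution.

Bhaya, Kaszkurewicz, and Mota (1991) gave a theorem of this kind for almost linear equations. Their condition is $\rho(H)<1$, where the nonnegative matrix $H$ contains the Lipschitz constants of the nonlinearity on the invariant set. In their load-flow experiments, performance depended strongly on the initial condition, and they left the estimation of domains and rates of convergence as a problem.

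We show that a modification of the iteration makes the domain of convergence the whole space, with a rate governed by the value of $H$ at the solution. Each block carries one extra positive number, its *height*. The heights are propagated like the comparison variables of the classical proof, but they are also fed back into the nonlinearity. We determine exactly which nonlinearities permit such a passage from a local test to global convergence for all linear parts. With the norm of the derivative as the pointwise constant, they include constant-power loads and, for block-diagonal splittings, all quadratic maps and the exponential.

Several ingredients have precedents. Our basic inequality is a vector form of the lemma of Julia (1920) on horocycles. Our extension lemma is a version, with boundary points, of the hyperbolic Kirszbraun theorem of Valentine (1944). For an inversion, the lifted equation resembles the matrix Dyson equation. Helton, Rashidi Far, and Speicher (2007) solve that equation by a globally convergent iteration when the spectral parameter has positive imaginary part, and Erdős, Krüger, and Renfrew (2019) select its boundary solution by a spectral-radius condition like ours. For maps of an interval, local stability has long been related to global behavior through the Schwarzian derivative (Singer, 1978).

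For AC load flow, Bolognani and Zampieri (2016), Wang et al. (2018), and Cui and Sun (2019) give increasingly sharp conditions under which a fixed-point iteration converges from a specified region. Bernstein and Dall'Anese (2018) treat asynchronous execution under a contraction hypothesis. Dvijotham, Low, and Chertkov (2015) find or exclude a solution inside a monotonicity domain that is first computed by semidefinite programming. The method given here requires no region to be known.

Section 2 contains the general theorems and their converse. Section 3 treats load flow, including what happens when no solution passes the test. Section 4 states the limitations, and the appendices contain the auxiliary proofs.

## 2. LIFTED ASYNCHRONOUS BLOCK ITERATION FOR ALMOST LINEAR EQUATIONS

We study the equation

$$Ax=F(x)+c,\qquad x\in\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}. \tag{1}$$

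The argument has three steps: (i) extend each block of $F$ to a half-space (Appendix A); (ii) find a majorant of the error that obeys a linear inequality whose coefficients are evaluated at the solution; and (iii) apply a comparison lemma (Appendix B).

Each factor $\mathbb R^{n_i}$, called a *component*, has a Euclidean norm, and matrix blocks have the induced norms. Given a splitting $A=M-N$ with $M$ nonsingular, (1) becomes

$$x=G(x):=Bx+CF(x)+b,\qquad B=M^{-1}N,\quad C=M^{-1},\quad b=M^{-1}c. \tag{2}$$

For now $M$ need not be block-diagonal, so a processor may own several components.

**Assumption 1 (Block-diagonal nonlinearity).** $F(x)=(F_1(x_1),\dots,F_m(x_m))$, where $F_i:D_i\to\mathbb R^{n_i}$ and $D_i\subset\mathbb R^{n_i}$ is nonempty.

**Assumption 2 (Geometric-mean Lipschitz condition).** There are functions $\ell_i:D_i\to[0,\infty)$ such that

$$\|F_i(x)-F_i(y)\|\le\sqrt{\ell_i(x)\ell_i(y)}\;\|x-y\|\qquad\forall x,y\in D_i. \tag{3}$$

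No invariance of the sets $D_i$ is assumed. If $F_i$ is constant, we take $D_i=\mathbb R^{n_i}$ and $\ell_i=0$. Otherwise (3) forces $\ell_i>0$. Define

$$H(x)=(h_{ij}(x)),\qquad h_{ij}(x)=\|B_{ij}\|+\|C_{ij}\|\,\ell_j(x_j). \tag{4}$$

For block-diagonal $M$ and constant $\ell_i$, this is the matrix of Bhaya, Kaszkurewicz, and Mota (1991). We call a solution $x^*$ of (1) *contractive* if $\rho(H(x^*))<1$.

The zero pattern of $H(x)$ does not depend on $x$. We assume throughout that no row is zero. A zero row means that $G_i$ is constant, and that component can be eliminated.

**Comment 1.** Condition (3) can hold with $\ell_i=\|F_i'\|$ even when $F_i$ has a pole. For $F(x)=\|x\|^{\alpha-2}x$ on $x\ne0$, with $0\le\alpha\le2$, put $a=\|x\|^{\alpha-2}$ and $a'=\|y\|^{\alpha-2}$. Then

$$\|ax-a'y\|^2-aa'\|x-y\|^2=(a-a')(\|x\|^\alpha-\|y\|^\alpha)\le0,$$

with equality for the inversion $\alpha=0$. Matrix inversion satisfies (3) in the Frobenius norm, with $\ell(X)=\|X^{-1}\|_2^2$. For an increasing scalar function with $\ell=F'$, (3) says that the $2\times2$ matrices of Löwner (1934) are positive semidefinite, so it holds for every operator monotone function.

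Let $\Omega_i=\mathbb R^{n_i}\times(0,\infty)$. We identify $x\in D_i$ with $(x,0)$ and put $\hat D_i=\Omega_i\cup D_i$. The last coordinate of a point is its height. A *lift* of $F_i$ consists of extensions $f_i,\lambda_i$ of $F_i,\ell_i$ to $\hat D_i$, with $\lambda_i\ge0$, such that

$$\hat F_i(x,t):=\bigl(f_i(x,t),\ \lambda_i(x,t)\,t\bigr)$$

satisfies

$$\|\hat F_i(X)-\hat F_i(W)\|\le\sqrt{\lambda_i(X)\lambda_i(W)}\;\|X-W\|\qquad\forall X,W\in\hat D_i. \tag{5}$$

By Lemma A1, every nonconstant $F_i$ satisfying (3) has a lift with $\lambda_i>0$. For constant $F_i$ we take $f_i$ constant and $\lambda_i=0$. A lift depends only on $F_i$ and $\ell_i$. For the powers in Comment 1 it is the same formula in one more dimension.

Extend (4) by writing $\lambda_j$ for $\ell_j$. For $X=(X_1,\dots,X_m)$ with $X_j=(x_j,t_j)$, define

$$T_i(X)=\Bigl(b_i+\sum_j\bigl[B_{ij}x_j+C_{ij}f_j(X_j)\bigr],\ \ \sum_jh_{ij}(X)\,t_j\Bigr). \tag{6}$$

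At height zero $T$ coincides with $G$, and positive heights remain positive.

Fix $0<\omega\le1$. At time $k$ the components in a set $\mathcal U(k)$ are updated, and component $i$ uses the value that component $j$ had at time $d^i_j(k)\in\{0,\dots,k\}$. The *lifted iteration* starts from $X_i(0)\in\Omega_i$ and is

$$X_i(k+1)=(1-\omega)X_i(k)+\omega\,T_i\bigl(X_1(d^i_1(k)),\dots,X_m(d^i_m(k))\bigr) \tag{7}$$

for $i\in\mathcal U(k)$, with $X_i(k+1)=X_i(k)$ otherwise. We use two models of asynchronism, the second being a special case of the first.

**Assumption 3 (Total asynchronism).** Each $i$ lies in infinitely many $\mathcal U(k)$, and $d^i_j(k)\to\infty$ for all $i,j$.

**Assumption 4 (Bounded delays).** For some integer $d\ge0$, we have $d^i_j(k)\ge k-d$, and each $i$ lies in at least one of any $d+1$ consecutive sets $\mathcal U(k)$.

For $X=(x,t)\in\Omega_i$ and $W\in\hat D_i$, put

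$$z(X,W)=\frac{\|X-W\|^2}{2t}. \tag{8}$$

This is a convex function of $X$. Now let $X\in\prod\Omega_j$ and $W\in\prod\hat D_j$. The linear map $(x,t)\mapsto(Lx,\|L\|t)$ has norm $\|L\|$. Hence (5), followed by two applications of the Cauchy–Schwarz inequality, gives

$$\begin{aligned}
\|T_i(X)-T_i(W)\|
&\le\sum_j\Bigl(\|B_{ij}\|+\|C_{ij}\|\sqrt{\lambda_j(X_j)\lambda_j(W_j)}\Bigr)\|X_j-W_j\|\\
&\le\sum_j\sqrt{h_{ij}(X)h_{ij}(W)}\;\|X_j-W_j\|\\
&\le\Bigl(\sum_jh_{ij}(X)t_j\Bigr)^{1/2}\Bigl(\sum_jh_{ij}(W)\frac{\|X_j-W_j\|^2}{t_j}\Bigr)^{1/2}.
\end{aligned} \tag{9}$$

The first sum in the last line is the height of $T_i(X)$. Squaring and dividing by twice that height, we obtain

$$z\bigl(T_i(X),T_i(W)\bigr)\le\sum_jh_{ij}(W)\,z(X_j,W_j). \tag{10}$$

The Lipschitz constants at the current point $X$, however large, have cancelled.

Let $x^*$ be a solution, take $W=x^*$, and write $z_i(k)=z(X_i(k),x_i^*)$. Then

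$$z_i(k)=\frac{\|x_i(k)-x_i^*\|^2+t_i(k)^2}{2t_i(k)}\ \ge\ \max\Bigl\{\|x_i(k)-x_i^*\|,\ \tfrac12t_i(k)\Bigr\}. \tag{11}$$

By (7), (10), and convexity, every $i\in\mathcal U(k)$ satisfies

$$z_i(k+1)\le(1-\omega)z_i(k)+\omega\sum_jh_{ij}(x^*)\,z_j(d^i_j(k)). \tag{12}$$

If $\rho(H(x^*))<q<1$, the vector $\xi=(qI-H(x^*))^{-1}\mathbf 1$ is positive and $H(x^*)\xi\le q\xi$. Lemma B1 therefore applies to (12). Together with (11), this establishes the first main result.

**Theorem 2.1.** *Let Assumptions 1–3 hold, and let $x^*$ be a contractive solution of (1). Then, for every $x(0)\in\mathbb R^n$ and all positive initial heights, the iteration (6), (7) satisfies $x(k)\to x^*$ and $t(k)\to0$. In particular, $x^*$ is the only contractive solution. If Assumption 4 holds and $H(x^*)\xi\le q\xi$ with $\xi>0$ and $q<1$, then*

$$\|x_i(k)-x_i^*\|\le\xi_i\,(1-\omega+\omega q)^{\lfloor k/(2d+1)\rfloor}\,\max_j\frac{z_j(0)}{\xi_j}\qquad\forall k\ge0. \tag{13}$$

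**Comment 2.** The processors need not know $x^*$, $\xi$, or $q$. In the synchronous case with $\omega=1$, if each $t_i(0)$ is at least the initial error of component $i$, then $z(0)\le t(0)$. The vector of error norms at time $k$ is then at most $H(x^*)^kt(0)$. Thus the classical bound for the linearized iteration holds at every distance from the solution.

When $M=\operatorname{diag}(M_1,\dots,M_m)$, as in the original setting, a larger class of nonlinearities can be treated.

**Assumption 2′ (Arithmetic-mean Lipschitz condition).** There are functions $\ell_i:D_i\to[0,\infty)$ such that

$$\|F_i(x)-F_i(y)\|\le\tfrac12\bigl(\ell_i(x)+\ell_i(y)\bigr)\|x-y\|\qquad\forall x,y\in D_i. \tag{14}$$

**Comment 3.** Inequalities of this form define the Sobolev spaces of Hajłasz (1996). Integration along a segment shows that (14) holds whenever $D_i$ is convex, $F_i$ is continuously differentiable, and $\ell_i$ is a convex majorant of $\|F_i'\|$. One can therefore take $\ell_i=\|F_i'\|$ for every quadratic map, and for $e^x$, $\sinh x$, and $x^p$ with $p$ a positive integer.

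We continue to define $H$ by (4). Put

$$P_i(x)=x-M_i^{-1}F_i(x),\qquad\mu_i(x)=1-\|M_i^{-1}\|\,\ell_i(x),\qquad E_i=\{x\in D_i:\mu_i(x)>0\}.$$

By (14),

$$\langle P_i(x)-P_i(y),\,x-y\rangle\ge\tfrac12\bigl(\mu_i(x)+\mu_i(y)\bigr)\|x-y\|^2. \tag{15}$$

Consequently $\|P_i(x)-P_i(y)\|\ge\sqrt{\mu_i(x)\mu_i(y)}\,\|x-y\|$ on $E_i$. So $P_i|_{E_i}$ has an inverse $R_i$, and $R_i$ satisfies (3) with the pointwise constant $1/\mu_i(R_i(u))$. Suppose that $E_i$ is nonempty. Then $R_i$ has a lift $\hat R_i$ with this constant: use Lemma A1, or a dilation followed by a translation if $E_i$ is a single point. We replace (6) by

$$T_i(X)=\hat R_i\Bigl(b_i+\sum_jB_{ij}x_j,\ \sum_j\|B_{ij}\|\,t_j\Bigr). \tag{16}$$

**Theorem 2.2.** *Let $M$ be block-diagonal, let no block row of $N$ vanish, and let Assumptions 1, 2′, and 3 hold. If (1) has a contractive solution $x^*$, then all the conclusions of Theorem 2.1 hold for the iteration (16), (7).*

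*If $D_i=\mathbb R^{n_i}$ and $\ell_i$ is convex, one may take $\hat R_i(u,\theta)$, for $\theta>0$, to be the unique solution $(x,t)\in E_i\times(0,\infty)$ of*

$$u\in P_i(x)+\tfrac12t^2\,\partial(-\mu_i)(x),\qquad\theta=\mu_i(x)\,t, \tag{17}$$

*where $\partial$ denotes the subdifferential.*

*Proof.* Let $H(x^*)\xi\le q\xi$ with $\xi>0$ and $q<1$, and write $\mu_i=\mu_i(x_i^*)$. Then

$$0\le\sum_j\|B_{ij}\|\xi_j\le(q-1+\mu_i)\xi_i\le q\mu_i\xi_i.$$

In particular $\mu_i\ge1-q$, so $x_i^*\in E_i$. Let $U_i$ be the argument of $\hat R_i$ in (16). It has positive height, and the corresponding point for $X=x^*$ is $u_i^*=P_i(x_i^*)$. Inequality (5) for $\hat R_i$, and then (10) with $C=0$, give

$$z(T_i(X),x_i^*)\le\mu_i^{-1}z(U_i,u_i^*)\le\mu_i^{-1}\sum_j\|B_{ij}\|\,z(X_j,x_j^*).$$

The matrix $(\mu_i^{-1}\|B_{ij}\|)$ maps $\xi$ to at most $q\xi$, so Lemma B1 applies as before. The last assertion is Lemma A2. ∎

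**Comment 4.** Eliminating $t$ from (17) gives the local equation $P_i(x)=u$ of the nonlinear block Jacobi method, with a subgradient of the convex barrier $\theta^2/(2\mu_i(x))$ added. This is a strictly monotone problem in one component. The heights received from the other processors determine the weight of the barrier.

Neither mean can be replaced by a weaker hypothesis. When the relevant inequality fails, there can be two contractive solutions, and no iteration converges to both.

**Theorem 2.3.** *Let $D\subset\mathbb R^p$, $\phi:D\to\mathbb R^p$, and $\ell:D\to[0,\infty)$. If $(\phi,\ell)$ violates (3), there are a nonsingular $A$, a splitting, and a vector $c$ for which (1), with $m=2$, $F_1=F_2=\phi$, and $\ell_1=\ell_2=\ell$, has two contractive solutions. If $(\phi,\ell)$ violates (14), the splitting can be taken as in Theorem 2.2.*

*Proof.* Let $u,w$ be a violating pair, and put $\sigma=\|\phi(u)-\phi(w)\|/\|u-w\|>0$. Choose an orthogonal $Q$ with $\phi(u)-\phi(w)=\sigma Q(u-w)$. For $\nu=0$ or $\nu>\sigma$, let

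$$A=\begin{pmatrix}\nu Q&(\nu-\sigma)Q\\(\nu-\sigma)Q&\nu Q\end{pmatrix},\qquad c_1=c_2=\nu Qu+(\nu-\sigma)Qw-\phi(u).$$

Then $A$ is nonsingular, and both $(u,w)$ and $(w,u)$ solve (1).

If (3) fails, take $\nu=0$ and $M=A$. At both solutions $\rho(H)=\sqrt{\ell(u)\ell(w)}/\sigma<1$.

If (14) fails, take $\nu>\sigma$ and $M=\operatorname{diag}(\nu Q,\nu Q)$. At both solutions

$$\nu\rho(H)=\tfrac12\bigl(\ell(u)+\ell(w)\bigr)+\sqrt{(\nu-\sigma)^2+\tfrac14\bigl(\ell(u)-\ell(w)\bigr)^2}.$$

As $\nu\to\infty$, the difference $\nu\rho(H)-\nu$ tends to $\frac12(\ell(u)+\ell(w))-\sigma<0$. ∎

The linearized bound for inexact computation also holds globally, with no smallness condition on the errors.

**Corollary 2.4.** *In Theorem 2.1, suppose that each evaluation of the first entry of (6) has an error of norm at most $\eta_i>0$, and add $\eta_i$ to the second entry. Then, from every initial point with positive heights,*

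$$\limsup_{k\to\infty}\|x_i(k)-x_i^*\|\le\bigl[(I-H(x^*))^{-1}\eta\bigr]_i.$$

*Proof.* The function $(e,t)\mapsto(\|e\|^2+t^2)/(2t)$ is convex and positively homogeneous, hence subadditive. Its value at $(e,\eta_i)$ is at most $\eta_i$ when $\|e\|\le\eta_i$. So (12) holds with $\omega\eta_i$ added on the right, and Lemma B1 applies. ∎

## 3. APPLICATION: THE ALMOST LINEAR LOAD-FLOW EQUATION

Consider an AC network with admittance matrix $Y$, source currents $c$, and complex power injections $s_j$. Its bus voltages satisfy

$$(Yv)_j=\bar s_j/\bar v_j+c_j, \tag{18}$$

where the nonlinear term is omitted if $s_j=0$. We call bus $j$ *loaded* if $s_j\ne0$. We impose no condition on the topology, the losses, or the signs and phases of the injections.

Group the buses into components, identifying $\mathbb C$ with $\mathbb R^2$. Suppose that component $i$, with voltage vector $x$, has a nonempty set $J$ of loaded buses. Let $D_i$ be the set on which their voltages are nonzero, and take

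$$\ell_i(x)=\|F_i'(x)\|=\max_{j\in J}\frac{|s_j|}{|v_j|^2}.$$

On $\hat D_i$ define

$$\lambda=\lambda_i(x,t)=\max_{\emptyset\ne K\subset J}\ \frac{\sum_{j\in K}|s_j|}{t^2+\sum_{j\in K}|v_j|^2}. \tag{19}$$

Let $f_i(x,t)$ have zero entries at unloaded buses, and entries

$$g_j=\frac{\bar s_j\,v_j}{\max\{|v_j|^2,\ |s_j|/\lambda\}}\qquad(j\in J). \tag{20}$$

In words, the magnitude of each load admittance is capped at $\lambda$. The maximum in (19) is attained by the first few buses in decreasing order of $|s_j|/|v_j|^2$, so it is found by sorting. For a component consisting of one bus,

$$\hat F_j(v,t)=\frac{(\bar s_jv,\ |s_j|\,t)}{|v|^2+t^2}.$$

To verify (5), put $\tau_j=(\max\{0,|s_j|/\lambda-|v_j|^2\})^{1/2}$ for $j\in J$. By (19), the largest of the sums $\sum_{j\in K}(|s_j|/\lambda-|v_j|^2)$ equals $t^2$. Hence $\sum_j\tau_j^2=t^2$. The number $\kappa_j=|s_j|/(|v_j|^2+\tau_j^2)$ is at most $\lambda$, and equals $\lambda$ if $\tau_j>0$. Thus $(g_j,\lambda\tau_j)$ is a fixed rotation of $\kappa_j(v_j,\tau_j)$.

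Denote by primes the same quantities at a second point. The inversion identity of Comment 1 gives

$$\begin{aligned}
|g_j-g_j'|^2+(\lambda\tau_j-\lambda'\tau_j')^2
&=\kappa_j\kappa_j'\bigl(|v_j-v_j'|^2+(\tau_j-\tau_j')^2\bigr)\\
&\le\lambda\lambda'\bigl(|v_j-v_j'|^2+(\tau_j-\tau_j')^2\bigr).
\end{aligned}$$

Sum over $j\in J$ and expand the squares involving the $\tau_j$. The term $-2\lambda\lambda'\sum_j\tau_j\tau_j'$ occurs on both sides. Replacing it on both sides by $-2\lambda\lambda'tt'$ yields (5). We also record that

$$\|\hat F_i(x,t)\|^2=\sum_{j\in J}\kappa_j|s_j|\le\lambda_i(x,t)\sum_{j\in J}|s_j|. \tag{21}$$

Theorem 2.1 now gives the following.

**Theorem 3.1.** *Fix a grouping of the buses and a splitting of $Y$ for which $H$ has no zero row. If (18) has a contractive solution, the iteration (6), (7) with the lift (19), (20) converges to it from all initial voltages and positive heights, under Assumption 3. Under Assumption 4 the bound (13) holds.*

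With one component per processor and block-diagonal $M$, the method is as follows. The linear solves are those of the classical method, and each message grows by one real number.

**Procedure for processor $i$.**

> choose any $x_i$ and any $t_i>0$
> **repeat**
> &emsp; read the latest available $(x_j,t_j)$, $j\ne i$
> &emsp; compute $\lambda_i$ and $f_i$ from (19) and (20)
> &emsp; solve $M_ix^+=\sum_jN_{ij}x_j+f_i+c_i$
> &emsp; $t^+\leftarrow\sum_j\|M_i^{-1}N_{ij}\|\,t_j+\|M_i^{-1}\|\,\lambda_it_i$
> &emsp; $(x_i,t_i)\leftarrow(1-\omega)(x_i,t_i)+\omega(x^+,t^+)$
> &emsp; send $(x_i,t_i)$

Alternatively, let every bus be a component. Then, with entrywise absolute values,

$$H(v)=|M^{-1}N|+|M^{-1}|\operatorname{diag}\bigl(|s_j|/|v_j|^2\bigr).$$

For this choice the hypothesis of Theorem 3.1 is essentially necessary even for local stability of the classical method. The next result adapts the necessity theorem of Chazan and Miranker (1969). Stability refers to the augmented state $(v(k),\dots,v(k-d))$.

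**Theorem 3.2.** *Let every bus be a component, and let $M$ be the block-diagonal part of $Y$ for some partition of the buses among processors, assumed nonsingular. If a solution $v^*$ has $\rho(H(v^*))>1$, then $v^*$ is unstable for the unlifted iteration with $\omega=1$ under some periodic schedule with bounded delays.*

*Proof.* For each pair $i,j$, at least one of $B_{ij}$ and $C_{ij}$ is zero. So the derivative of $G_i$ with respect to $v_j$ at $v^*$ is $h_{ij}(v^*)$ times an isometry of the plane. Write $\rho=\rho(H(v^*))$, and let $\xi\ge0$ be a corresponding eigenvector. Choose $p\ge3$ with $\rho\cos(\pi/p)>1$.

Divide time into rounds of $3p$ steps. At every step all buses are updated, using only values from the preceding round. Consider the linearized iteration. Suppose that, for each $j$, the convex hull of the values of bus $j$ in one round contains the disk of radius $r\xi_j$ about zero.

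The values available to bus $i$ in the next round form a Minkowski sum whose convex hull contains the disk of radius $\rho r\xi_i$. Each vertex of an inscribed regular $p$-gon lies in the convex hull of three available values. We can therefore schedule $3p$ values whose convex hull contains the disk of radius $\rho\cos(\pi/p)r\xi_i$.

It follows that the finitely many matrices describing one round have joint spectral radius greater than one. For a finite set of matrices, the joint spectral radius is the supremum of $\rho(\Pi)^{1/l}$ over all $l$ and all products $\Pi$ of length $l$ (Berger and Wang, 1992). So some product has spectral radius greater than one. Repeat its schedule periodically. The nonlinear period map is smooth near $v^*$, and its derivative has an eigenvalue outside the unit circle. Hence $v^*$ is unstable. ∎

**Comment 5.** Take $M=Y$ (the Z-bus method), with one bus per component. The standard way to certify convergence is to exhibit an invariant polydisk, as in Wang et al. (2018) and Cui and Sun (2019). Suppose that $G$ maps some closed polydisk in its domain into the interior of that polydisk. By Brouwer's theorem there is a fixed point $v^*$ inside. Coordinatewise Möbius maps take the polydisk to the unit polydisk and $v^*$ to zero. By the Schwarz lemma, the derivative in these coordinates has maximum-norm less than one, and its matrix of moduli is diagonally similar to $H(v^*)$. So $v^*$ is contractive. The lifted method thus converges globally whenever any such certificate exists, whether or not one has been found.

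**Comment 6.** Suppose that $Y$ is a complex number of modulus one times a Stieltjes matrix $Y_0$, as for lines with a common $R/X$ ratio and no shunts. For the splittings in Theorem 3.2, $H(v)$ is the iteration matrix of a regular splitting of $Y_0-\operatorname{diag}(|s_j|/|v_j|^2)$. Its spectral radius is less than one exactly when that matrix is positive definite (Varga, 1962). For these networks the hypothesis of Theorem 3.1 does not depend on the partition.

The iteration remains informative when there is no contractive solution.

**Theorem 3.3.** *Use the lift (19), (20). Suppose that the matrix $(\|B_{ij}\|)$ has spectral radius less than one, that $H$ is irreducible, and that $C_{ii}\ne0$ for every component with a loaded bus. Let $0<\omega<1$, and let Assumption 4 hold. Then, however large the injections, the iteration (6), (7) converges from every initial point with positive heights. Its limit $(v,t)$ satisfies one of the following.*

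*(i) All heights are zero, $v$ solves (18), and $\rho(H(v))\le1$.*

*(ii) All heights are positive, (18) has no contractive solution, and $v$ solves (18) with the reduced injections $s_j\min\{1,\lambda_i|v_j|^2/|s_j|\}$ at the loaded buses. Here $i$ is the component containing $j$, and $\lambda_i$ is evaluated at the limit.*

The proof is in Appendix C.

**Comment 7.** A finite test accompanies (ii). Define the hyperbolic distance $\delta$ by $\cosh\delta(X,X')=1+\|X-X'\|^2/(2tt')$. Then $|\log(t/t')|\le\delta$. Inversion in the unit sphere about a point $x^*$ of height zero preserves $\delta$ and sends $X$ to height $1/(2z(X,x^*))$. Hence $z(X,x^*)\le e^{\delta}z(X',x^*)$.

Put $\Delta(X)=\max_i\delta(X_i,T_i(X))$. For any solution $x^*$, (10) shows that the positive vector $z=(z(X_i,x_i^*))$ satisfies $z\le e^{\Delta(X)}H(x^*)z$. Therefore *every* solution has

$$\rho(H(x^*))\ge e^{-\Delta(X)}.$$

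In case (ii), $\Delta(X(k))\to0$. Bounds of this type for general nonexpansive maps appear in Gaubert and Vigeral (2012).

Two small examples illustrate the results. First let $M=Y$, with one bus per component, and

$$Y^{-1}=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad Y^{-1}c=\begin{pmatrix}25\\65\end{pmatrix},\qquad s=\begin{pmatrix}18\\-162\end{pmatrix}.$$

This resistive network has the solutions $(18,54)$ and $(-9,27)$, at which $\rho(H)$ equals $\frac12$ and $2$, respectively. At the second solution the square of the derivative of $G$ is $\frac49I$. So the classical synchronous iteration converges to a negative voltage from an open set of initial points. The lifted iteration converges to $(18,54)$ from all initial voltages, including $(-9,27)$. The example also shows that local synchronous convergence cannot replace $\rho(H)<1$ in Theorem 3.1.

Next take the single equation $v=1-p/\bar v$, with $p>0$ and $M=1$. For $p<\frac14$ the lifted iteration converges to the high-voltage root. For $p>\frac14$ there is no solution, and with $\omega<1$ the limit is $v=\frac12$, $t=(p-\frac14)^{1/2}$. The reduced load is $\frac14$, the largest that the line can supply.

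## 4. CONCLUDING REMARKS

For almost linear equations in Euclidean block norms, the possibility of two contractive solutions is the only obstruction to turning the local test into a global asynchronous method. If a nonlinearity excludes that possibility for every linear part and splitting, Theorem 2.3 shows that it satisfies (3), and Theorem 2.1 supplies the method. The same holds for block-diagonal splittings, with (14) and Theorem 2.2.

The results have several limits. They concern a modified iteration, since the unmodified one need not converge globally to the contractive solution. The lift is explicit for radial powers and load flow, and is given by a monotone local problem for convex $\ell_i$, but Lemma A1 is in general only an existence statement. A load-flow equation may be solvable without having a contractive solution, and voltage-controlled buses, which are absent from (18), have not been treated. We report no timings. Non-Euclidean block norms and the practical choice of initial heights deserve further study.

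## APPENDIX A. EXISTENCE OF LIFTS

The first proof follows the pattern of Kirszbraun's theorem.

**Lemma A1.** *If a nonconstant map $F:D\to\mathbb R^p$, $D\subset\mathbb R^p$, satisfies (3), then it has a lift with $\lambda>0$.*

*Proof.* By Zorn's lemma it suffices to extend a partial lift by one point. Suppose that $\hat F$ and $\lambda>0$ have the required properties on a set $S\supset D$, and let $X\notin S$ have height $t>0$. Let $e$ be the vertical unit vector. For $W\in S$ put

$$r(W)=\lambda(W)\|X-W\|^2/t>0,\qquad q_W(Z)=\|Z-\hat F(W)\|^2-r(W)\langle Z,e\rangle.$$

We seek $Z$ with $q_W(Z)\le0$ for all $W\in S$. Such a point has nonnegative height. Height zero would force $Z=\hat F(W)$ for all $W$, which is impossible because $F$ is nonconstant. We can then set $\hat F(X)=Z$ and $\lambda(X)=\langle Z,e\rangle/t$, and (5) is preserved.

The sets $\{q_W\le0\}$ are compact. If they have no common point, there are finitely many $W_a$ with $\min_Z\max_aq_{W_a}(Z)>0$. At a minimizer, a convex combination of the active gradients vanishes. Its weights $\pi_a$ then satisfy

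$$\min_Z\sum_a\pi_aq_{W_a}(Z)>0. \tag{22}$$

For weights $w_a\ge0$ with positive sum, points $Z_a$, and a real number $R$, completing the square gives

$$\begin{aligned}
&\Bigl(\sum_aw_a\Bigr)\min_Z\Bigl[\sum_aw_a\|Z-Z_a\|^2-R\langle Z,e\rangle\Bigr]\\
&\qquad=\frac12\sum_{a,a'}w_aw_{a'}\|Z_a-Z_{a'}\|^2-R\sum_aw_a\langle Z_a,e\rangle-\frac{R^2}4.
\end{aligned} \tag{23}$$

Put $R=\sum_a\pi_ar(W_a)$, and use (23) twice. With $(w_a,Z_a)=(\pi_a,\hat F(W_a))$, the value is positive by (22). With $(w_a,Z_a)=(\pi_a\lambda(W_a),W_a)$, it is nonpositive, because the bracket vanishes at $Z=X$.

But the first right-hand side is at most the second. Indeed, (5) compares the double sums, and the remaining terms agree because $\langle\hat F(W_a),e\rangle=\lambda(W_a)\langle W_a,e\rangle$. This is a contradiction. ∎

**Lemma A2.** *In the setting of Theorem 2.2, let $D_i=\mathbb R^{n_i}$, let $\ell_i$ be convex, and let $E_i\ne\emptyset$. For $\theta>0$, (17) has a unique solution in $E_i\times(0,\infty)$. It defines a lift of $R_i$, with $\lambda(u,\theta)=1/\mu_i(x)$.*

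*Proof.* We omit the index $i$. Let $X=(x,t)$ and $X'=(x',t')$ in $E\times[0,\infty)$ satisfy (17) for $U=(u,\theta)$ and $U'=(u',\theta')$. Write $\mu=\mu(x)$ and $\mu'=\mu(x')$. By (15) and the subgradient inequalities,

$$\begin{aligned}
\langle U-U',X-X'\rangle
&\ge\frac{\mu+\mu'}2\|x-x'\|^2+\frac{t^2-t'^2}2(\mu'-\mu)+(\mu t-\mu't')(t-t')\\
&=\frac{\mu+\mu'}2\|X-X'\|^2.
\end{aligned}$$

Hence $\|X-X'\|\le(\mu\mu')^{-1/2}\|U-U'\|$. This gives uniqueness and (5).

For existence, let $\Psi=\theta^2/(2\mu)$ on $E$ and $\Psi=+\infty$ elsewhere. This function is nonnegative, convex, and lower semicontinuous, and (17) is equivalent to $u-P(x)\in\partial\Psi(x)$. The map $P$ is continuous by (14).

Fix $y\in E$ and a closed ball $K$ centered at $y$. Send $x\in K$ to the minimizer over $w\in K$ of $\Psi(w)+\frac12\|w-x+P(x)-u\|^2$. This map is continuous, so it has a fixed point $x\in E\cap K$, which satisfies

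$$\langle P(x)-u,\,w-x\rangle+\Psi(w)-\Psi(x)\ge0\qquad\forall w\in K.$$

Taking $w=y$ and using (15), we get

$$\tfrac12\mu(y)\|x-y\|^2\le\Psi(y)+\|u-P(y)\|\,\|x-y\|.$$

This bound does not depend on $K$. For a large ball, $x$ is therefore an interior point, and $u-P(x)\in\partial\Psi(x)$. ∎

## APPENDIX B. THE COMPARISON LEMMA

The following is standard (Bertsekas and Tsitsiklis, 1989). We include a proof to fix the constants.

**Lemma B1.** *Let $H\ge0$, $\eta\ge0$, $\xi>0$, and $H\xi\le q\xi$ with $q<1$. Suppose that*

$$z_i(k+1)\le(1-\omega)z_i(k)+\omega\Bigl(\eta_i+\sum_jh_{ij}z_j(d^i_j(k))\Bigr)$$

*for $i\in\mathcal U(k)$, and that $z_i(k+1)=z_i(k)$ otherwise. Under Assumption 3, $\limsup z(k)\le(I-H)^{-1}\eta$. If $\eta=0$, $z(0)\le a\xi$ with $a\ge0$, and Assumption 4 holds, then*

$$z(k)\le a(1-\omega+\omega q)^{\lfloor k/(2d+1)\rfloor}\xi.$$

*Proof.* Subtracting $(I-H)^{-1}\eta$ from $z$ reduces to the case $\eta=0$. Put $\beta=1-\omega+\omega q<1$, and choose $a\ge0$ with $z(0)\le a\xi$. By induction, $z(k)\le a\xi$ for all $k\ge k_0:=0$.

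Suppose that $z(k)\le a\beta^p\xi$ for all $k\ge k_p$. Choose $k'\ge k_p$ so that $d^i_j(k)\ge k_p$ for all $i,j$ and all $k\ge k'$. Every update of $i$ from time $k'$ on produces a value at most $a\beta^{p+1}\xi_i$. So the next bound holds from any time $k_{p+1}$ by which all components have had such an update. Under Assumption 4 we can take $k'=k_p+d$ and $k_{p+1}=k'+d+1$. ∎

## APPENDIX C. PROOF OF THEOREM 3.3

We first construct a fixed point of $T$ with $\rho(H)\le1$. We then apply to $z$ a maximum-type Liapunov function like that of Kaszkurewicz, Bhaya, and Šiljak (1990). The role of relaxation is similar to its role in Tseng, Bertsekas, and Tsitsiklis (1990).

*Step 1: a fixed point.* By (19) and (20), $T$ and $H$ are continuous on $\prod\hat D_i$. Write $[X]=(\|X_i\|)$ and $[B]=(\|B_{ij}\|)$. For $0<\eta\le1$, let $T^\eta$ be $T$ with $\eta$ added to each height.

On the set where all heights are at least $\eta$, each $\lambda_i$ is bounded, and so is each $\hat F_i$ by (21). On that set, therefore, $[T^\eta(X)]\le[B][X]+a\mathbf 1$ for some $a\ge\eta$. Thus $T^\eta$ maps the nonempty compact convex set

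$$\{X:\ t_i\ge\eta\ \ \forall i,\quad[X]\le a(I-[B])^{-1}\mathbf 1\}$$

into itself, and has a fixed point $W^\eta$.

Its heights satisfy $H(W^\eta)t^\eta=t^\eta-\eta\mathbf 1$, so $\rho(H(W^\eta))<1$. The diagonal entries of $H(W^\eta)$ are then less than one, which gives $\lambda_i(W_i^\eta)<1/\|C_{ii}\|$ for each component with a loaded bus. By (21) and $\rho([B])<1$, the points $W^\eta$ are bounded uniformly in $\eta$.

Let $W$ be a limit point as $\eta\to0$. The bounds on the $\lambda_i$, together with (19), show that $W\in\prod\hat D_i$. By continuity, $T(W)=W$ and $\rho(H(W))\le1$.

*Step 2: a Liapunov function.* For any fixed point $W$ with $\rho(H(W))\le1$, let $\xi>0$ be a Perron vector of $H(W)$. Put

$$y_i(k)=z(X_i(k),W_i)/\xi_i,\qquad V_W(k)=\max_i\ \max_{k-d\le l\le k}y_i(l)\quad(k\ge d).$$

By (10) and convexity, each update satisfies

$$y_i(k+1)\le(1-\omega)y_i(k)+\omega\sum_jp_{ij}\,y_j(d^i_j(k)), \tag{24}$$

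where $p_{ij}=h_{ij}(W)\xi_j/\xi_i$ and $\sum_jp_{ij}\le1$. So $V_W$ is nonincreasing, with a limit $V_\infty$. The sets $\{X_i:\|X_i-W_i\|^2\le2rt_i\}$ are Euclidean balls, so the run is bounded.

Take $W$ from Step 1. If $t(k)\to0$, then $\|X_i(k)-W_i\|^2=2t_i(k)\xi_iy_i(k)\to0$, and $X(k)\to W$.

*Step 3: heights that do not tend to zero.* Otherwise there are $\varepsilon>0$ and times $k_r\to\infty$ with $\max_jt_j(k_r)\ge\varepsilon$. Since the run is bounded, (19) shows that the nonzero entries of $H$ are bounded below along it by some $h>0$.

In one step a height is multiplied by at least $1-\omega$. If $h_{ij}\ne0$, component $i$ is updated during $[k+d,k+2d]$ using a value of $j$ from $[k,k+2d]$. Hence

$$t_i(k+2d+1)\ge\omega h(1-\omega)^{3d}\,t_j(k).$$

Put $K=m(2d+1)$. By irreducibility there is $\varepsilon'>0$ such that $t_i(k_r+K+l)\ge\varepsilon'(1-\omega)^l$ for all $i$, $r$, and $l\ge0$.

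Pass to a diagonal subsequence along which, for each $l\ge0$, the points $X(k_r+K+l)$ converge and the update sets and delay lengths at these times are eventually constant. The limit $\tilde X(l)$ has positive heights. For $l\ge d$ it obeys (7) with a schedule satisfying Assumption 4, and its Liapunov function equals $V_\infty$.

Suppose that $\tilde y_j(l)<V_\infty$ for some $j$ and some $l\ge d$. By (24) and $\omega<1$, this strict inequality persists at all later times. It passes within $2d+1$ steps to every $i$ with $h_{ij}\ne0$. By irreducibility the Liapunov function eventually falls below $V_\infty$, a contradiction. So $\tilde y_i(l)=V_\infty$ for all $i$ and all $l\ge d$.

Consider the ball $\{X_i:\|X_i-W_i\|^2\le2V_\infty\xi_it_i\}$. At an update at time $l\ge d$, the point $\tilde X_i(l+1)$ lies on its boundary. It is a proper convex combination of $\tilde X_i(l)$ and the computed value of $T_i$, both of which lie in the ball, the latter by (10). The three points must therefore coincide. Thus $\tilde X(l)$ is a constant $W'$ for $l\ge d$, and the updates at times $l\ge2d$ show that $T(W')=W'$.

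The heights of $W'$ form a positive vector fixed by $H(W')$, so $\rho(H(W'))=1$ and Step 2 applies to $W'$. The function $V_{W'}$ is nonincreasing along the original run, and tends to zero along the times $k_r+K+2d$. Since the heights are bounded, $X(k)\to W'$.

*Step 4: the limit.* In both cases the limit $(v,t)$ is a fixed point of $T$ with $\rho(H)\le1$. Since $Ht=t$ and $H$ is irreducible, either $t=0$ or all heights are positive. The first possibility is (i).

In the second, Theorem 3.1 excludes a contractive solution, because one would force $t(k)\to0$. The first entry of the fixed-point equation reads $Yv=f+c$. By (20), the power injected at a loaded bus $j$ is

$$v_j\bar g_j=s_j\min\{1,\lambda_i|v_j|^2/|s_j|\},$$

and $g_j=0$ if $v_j=0$. This is (ii). ∎
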